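\documentclass[journal,12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools,cite}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\allowdisplaybreaks
\title{\Large Exact limits of safe output-feedback learning for fully actuated second-order systems with bounded unknown drift and sensor noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\normalsize A learning controller has to respect state constraints before it has a model, often with only a noisy position sensor. Existing output-feedback safe learning methods give sufficient conditions for this task. In this paper, a condition that is necessary and sufficient, apart from cases of equality, is derived for fully actuated second-order systems with box constraints on position and velocity, a known constant input matrix, and no input constraints. On each axis, the drift and the noise are known only through bounds $L$ and $N$. If every position interval is wider than a critical width, a filter makes any learner safe from a neighborhood of any given state in the box. If one interval is narrower, no causal controller is safe from any state. The critical width is infinite when a speed limit is below $2\sqrt{2LN}$, even though the velocity can be estimated to within $2\sqrt{LN}$. Otherwise, it lies between $2N$ and $4.17N$, and it is computed explicitly when both speed limits are at least $2.9\sqrt{LN}$. With two or more degrees of freedom and an open set of initial states, the impossibility persists for smooth time-invariant drifts, so learning cannot remove it.
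\end{abstract}

\section{Introduction}
Autonomous systems are increasingly expected to improve their behavior while in operation. If a single constraint violation can end the mission, then safety has to be guaranteed during the period in which the least is known about the system. The task is particularly difficult when a constrained variable is not measured, as when a speed limit has to be enforced using a position sensor. This paper determines which position and speed limits can be enforced under such conditions.

Under state feedback, safe reinforcement learning (RL) has been realized using barrier transformations \cite{Yang}, control barrier functions (CBFs) \cite{Cohen}, and reachability-based filters \cite{Fisac}. The starting point of this paper is \cite{Mahmud}, where the barrier transformation is combined with a state estimator to handle second-order systems with measured position and box constraints on position and velocity. The guarantee in \cite{Mahmud} needs an exact model and exact measurements, and output-feedback safety under uncertain or unmodeled dynamics is left open there. Sufficient conditions have since been obtained by tightening the constraints with an observer error bound, using CBFs \cite{Agrawal,Wijk}, predictive filters \cite{Brunke}, and adaptive optimal control \cite{Ogri}. When such a condition fails, it remains unknown whether a better observer, barrier, or learning algorithm would succeed.

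In principle, the question can be decided by a game whose state is the set of plant states consistent with the data \cite{Bertsekas,Shamma,Artstein}. The game is infinite-dimensional, and it cannot be reduced to linear design, since nonlinear controllers can outperform linear ones in peak-to-peak problems \cite{Stoorvogel}. For a disturbance bound $L$ and a noise bound $N$, sliding-mode controllers attain position and velocity errors of orders $N$ and $\sqrt{LN}$ \cite{Levant}. Sharp constants are available for estimation, and they descend from Landau's inequality \cite{Landau}. In the closest earlier work \cite{Seeber}, it is shown that the smallest worst-case error of a causal differentiator is $2\sqrt{LN}$, and that it rises to $2\sqrt{2LN}$ if the differentiator has to be exact on noise-free signals. The set of boxes that can be enforced in closed loop does not appear to have been determined.

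In this paper, that set is determined, up to its boundary, for fully actuated systems with a known constant input matrix, unconstrained inputs, and componentwise bounds on the drift and the noise. For a symmetric speed limit, the answer involves three thresholds.
\begin{itemize}
\item Above $2\sqrt{LN}$, the speed limit can be enforced if the position is unconstrained.
\item Below $2\sqrt{2LN}$, it cannot be enforced together with any bounded position interval, however wide. Above this value, an interval of width $4.17N$ suffices.
\item The critical width reaches $2N$, the uncertainty of the sensor itself, exactly at $4\sqrt{LN}$.
\end{itemize}
The critical width is characterized for all speed limits, symmetric or not, and it is evaluated explicitly except when the smaller limit lies in $[2\sqrt2,2.9)\sqrt{LN}$. Every larger width is achieved by a filter that can be wrapped around any learning algorithm. Linear time-invariant controllers need a width that diverges at the second threshold. That threshold is also shown to be sharp for position-dependent input matrices, in the limit of small $N$ with $LN$ fixed.

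The lower bound at the second threshold uses the pair of parabolas from \cite[Proposition 3.3]{Seeber}, with the position constraint in the role that exactness plays there. The jump from the first threshold to the second resembles the discontinuities of optimal peak-to-peak costs studied in \cite{Vidyasagar}. The main contributions are the reduction of the game to two scalar barriers and the solution of the resulting extremal problem.

\section{Problem Formulation}\label{sec:problem}
The systems under study have the form
\begin{equation}\label{eq:plant}
\dot x_1=x_2,\qquad \dot x_2=f(x,t)+gu,\qquad y=x_1+\nu,
\end{equation}
with state $x=[x_1;x_2]\in\mathbb R^{2n}$, input $u\in\mathbb R^n$, and a known invertible matrix $g$. The safe set $\mathcal S$ is the bounded open box given by $a_{i_j}<x_{i_j}<A_{i_j}$ for $i=1,2$ and $j=1,\dots,n$, where $a_{2_j}<0<A_{2_j}$. The unknown drift $f$ is measurable in $t$ and locally Lipschitz in $x$, locally uniformly in $t$, and the noise $\nu$ is measurable. They are called admissible if
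\begin{equation}\label{eq:bounds}
|f_j(x,t)|\le L_j,\qquad |\nu_j(t)|\le N_j,\qquad \forall x\in\overline{\mathcal S},\ t\ge0,
\end{equation}
where $L_j,N_j>0$ are known.

Given a nominal initial state $x^0\in\mathcal S$, let $z$ solve $\ddot z=gu$ with $[z(0);\dot z(0)]=x^0$, and let
\begin{equation}\label{eq:split}
w\coloneqq x_1-z,\qquad m\coloneqq y-z=w+\nu .
\end{equation}
The signals $z$ and $m$ are known to the controller, and $\ddot w=f$.

\begin{defn}
A \emph{controller} is a causal map from $y$ to a locally integrable input $u$ such that, for every continuous $m$, the loop $y=m+z$, $\ddot z=gu$ has a unique solution on every bounded interval $[0,T]$. A \emph{run} is a closed-loop solution of \eqref{eq:plant} with an admissible drift and noise. The controller is \emph{safe} from a set of initial states if all runs from that set exist for all time and remain in $\mathcal S$.
\end{defn}

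No limit is placed on memory or computation. Every periodically sampled algorithm is a controller, including a randomized one once its seed is fixed. The objective is to decide whether a safe controller exists, and to construct one if it does.

Sections \ref{sec:est}--\ref{sec:filter} treat a single axis, with length measured in units of $N$ and time in units of $\sqrt{N/L}$, so that both bounds equal one. Section \ref{sec:est} bounds the velocity estimation error, Section \ref{sec:barrier} introduces the barriers and the critical width, and Section \ref{sec:width} evaluates that width. Section \ref{sec:filter} constructs the filter. Section \ref{sec:analysis} proves the main result, and Section \ref{sec:example} gives numerical values.

\section{State Estimation}\label{sec:est}
Let $\mathcal F$ be the set of functions $w:\mathbb R\to\mathbb R$ whose derivative is $1$-Lipschitz. A \emph{record} is a continuous function $m:\mathbb R\to\mathbb R$. A signal $w\in\mathcal F$ is \emph{consistent} with $m$ up to $t$ if $|w-m|\le1$ on $(-\infty,t]$. Whenever such signals exist, let $\underline v(t)$ and $\overline v(t)$ be the infimum and the supremum of their derivatives at $t$. This is the usual set-valued estimate (see \cite{Haimovich} for a sampled version). It is causal, and it is measurable because $\underline v(t)+t$ and $t-\overline v(t)$ are nondecreasing.

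The following form of the finite-difference bound (cf.\ \cite[Lemma 4.3]{Seeber}) keeps track of the actual noise. It shows that the error can reach $4$, but cannot exceed $2\sqrt2$ on long-run average.

\begin{lem}\label{lem:gap}
Let $w$ be consistent with $m$ up to $T$, and let $(\gamma,\rho)$ denote either of the pairs
\begin{equation}\label{eq:pairs}
(\dot w-\underline v,\ 1+m-w),\qquad(\overline v-\dot w,\ 1-m+w).
\end{equation}
Then, for all $t\le T$ and $h>0$, $0\le\rho(t)\le2$, $\overline v(t)-\underline v(t)\le4$, and
\begin{gather}
\gamma(t)\le h+\frac{2+\rho(t-h)-\rho(t)}{h},\label{eq:gap}\\
\int_t^T\big(\gamma(s)-2\sqrt2\big)\,ds\le\frac1{\sqrt2}\int_{t-\sqrt2}^{t}\rho(s)\,ds\le2.\label{eq:avg}
\end{gather}
\end{lem}
\begin{proof}
The proof is in Appendix \ref{app:gap}.
\end{proof}

\section{Barrier Functionals}\label{sec:barrier}
Suppose that the velocity has to stay in $[-V_1,V_2]$. If the data are consistent with a velocity that is lower than the true one by $\gamma$, then a safe controller must keep the true velocity at or above $\gamma-V_1$. While $\gamma>V_1$, the position is therefore forced to increase. The following definition measures how far apart two plants with a common measurement history can be driven in this way.

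\begin{defn}\label{def:fork}
A \emph{fork} consists of records $m_\pm$ that agree on $(-\infty,0]$, horizons $T_\pm\ge0$, and signals $w_\pm\in\mathcal F$ consistent with $m_\pm$ up to $T_\pm$. Let $(\gamma_+,\rho_+)$ be the first pair in \eqref{eq:pairs} for $(w_+,m_+)$, and let $(\gamma_-,\rho_-)$ be the second pair for $(w_-,m_-)$. The \emph{spread} of the fork is
\begin{equation}\label{eq:spread}
w_+(0)-w_-(0)+\int_0^{T_+}(\gamma_+-V_1)\,dt+\int_0^{T_-}(\gamma_--V_2)\,dt .
\end{equation}
The \emph{critical width} $W(V_1,V_2)$ is the supremum of the spreads of all forks.
\end{defn}

The definition does not involve a controller. As a supremum of affine functions, $W$ is convex. Negating all signals and exchanging the branches shows that $W$ is symmetric.

To account for knowledge of the initial state, fix $\epsilon\in(0,1]$. In the rest of this section and in Section \ref{sec:filter}, records vanish on $(-\infty,0]$, and consistency, $\underline v$, and $\overline v$ refer to the smaller class $\mathcal F_\epsilon\coloneqq\{w\in\mathcal F:|w|\le\epsilon\text{ on }(-\infty,0]\}$. Let $\alpha\coloneqq-V_1-\underline v$ and $\beta\coloneqq V_2-\overline v$. For $t\ge0$, the barriers are defined as
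\begin{equation}\label{eq:barriers}
R^+(t)\coloneqq\sup\Big\{w(T)+\int_t^T\alpha\,ds\Big\},\qquad
R^-(t)\coloneqq\inf\Big\{w(T)+\int_t^T\beta\,ds\Big\}.
\end{equation}
The extrema are taken over all $T\ge t$, all records that agree with $m$ up to $t$, and all $w$ consistent with such a record up to $T$. The integrands are evaluated along that record. The barriers thus depend only on data available at time $t$.

\begin{lem}\label{lem:barrier}
Let $V_1,V_2\ge2\sqrt2$, let $0\le s\le t$, and let $w\in\mathcal F_\epsilon$ be consistent with $m$ up to $t$. Then $\alpha(t)\le\beta(t)$, $|R^\pm(0)|\le7\sqrt\epsilon$, and
\begin{gather}
R^-(t)\le w(t)\le R^+(t)\le R^-(t)+W(V_1,V_2),\label{eq:order}\\
R^+(t)+\int_s^t\alpha\le R^+(s),\qquad R^-(t)+\int_s^t\beta\ge R^-(s).\label{eq:dp}
\end{gather}
\end{lem}
\begin{proof}
The proof is in Appendix \ref{app:barrier}.
\end{proof}

\section{Evaluation of the Critical Width}\label{sec:width}
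For $p\ge0$ and $0\le\theta\le\pi/6$, with primes denoting derivatives with respect to $\theta$, let
\begin{equation}\label{eq:curves}
\begin{gathered}
c_\pm\coloneqq2\sin\theta+\tfrac p2(\cos\theta\pm\cosh\theta),\qquad t_\pm\coloneqq c_\pm+c_\pm'-2,\\
K_\pm\coloneqq(c_\pm')^2-(2-c_\pm)^2,\qquad J\coloneqq2+2p+8\theta+c_+c_+'+c_-c_-'-2c_+c_-.
\end{gathered}
\end{equation}
Let $\bar p(\theta)$ be the smallest nonnegative root of the quadratic equation $K_+=2$. For $V\ge2\sqrt2$, define $T_V\coloneqq\frac12(V-\sqrt{V^2-8})$ and
\begin{align}
\psi(V)&\coloneqq2\ln T_V-\tfrac12T_V^2-2,\\
\chi(V)&\coloneqq\begin{cases}\psi(V)+C_0,&V\le2\sqrt3,\\[2pt]
\displaystyle\max_{0\le\theta\le\pi/6}\big[J-\tfrac12t_+^2-2\ln t_+-Vt_-\big]_{p=\bar p(\theta)},&V>2\sqrt3,\end{cases}\label{eq:chi}
\end{align}
where $C_0\coloneqq\frac{4\pi}3+4\sqrt3-4-4\ln(\sqrt3-1)\approx8.3646$.

\begin{thm}\label{thm:width}
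Let $0<V_1\le V_2$.
\begin{enumerate}
\item If $V_1<2\sqrt2$, then $W=\infty$.
\item If $V_1\ge2\sqrt2$, then $2\le W\le\frac43+2\sqrt2<4.17$, and $W=2$ if and only if $V_1\ge4$.
\item If $2.9\le V_1\le4$, then
\begin{equation}\label{eq:formula}
W(V_1,V_2)=\psi(V_1)+\chi(V_2).
\end{equation}
If $2\sqrt2\le V_1<2.9$, the right-hand side of \eqref{eq:formula} is a lower bound on $W$.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is in Appendix \ref{app:width}.
\end{proof}

\section{Safety Filter for Reinforcement Learning}\label{sec:filter}
Select a design box $\mathcal B=[\underline x,\overline x]\times[-V_1,V_2]$ such that
\begin{equation}\label{eq:design}
V_1,V_2\ge2\sqrt2,\qquad\overline x-\underline x\ge W(V_1,V_2),
\end{equation}
and such that $x^0$ lies in $\mathcal B$ at a distance of at least $7\sqrt\epsilon$ from its boundary. Let $\Delta\le\frac12$ be the sampling period and let $s_k\coloneqq k\Delta$. The record is formed by linear interpolation of the samples $y(s_k)-z(s_k)$, $k\ge1$, starting from $m(0)=0$.

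The filter maintains a plan $\zeta$ for the signal $z$, with $\zeta(t)=x_1^0+x_2^0t$ for $t\le0$. At time $s_{k+1}$, the learner proposes a Lipschitz extension of $\zeta$ to $[s_k,s_{k+1}]$, for example by integrating its desired acceleration twice. The proposal is accepted if
\begin{gather}
\alpha\le\dot\zeta\le\beta\quad\text{almost everywhere on }[s_k,s_{k+1}],\label{eq:test1}\\
\underline x-R^-\le\zeta\le\overline x-R^+\quad\text{at time }s_{k+1}.\label{eq:test2}
\end{gather}
Otherwise, it is replaced by any extension that passes both tests. The plan is executed by applying the input that generates
\begin{equation}\label{eq:smooth}
z=\kappa_1*\zeta+\mu\,\kappa_2*\dot\zeta .
\end{equation}
Here, $\kappa_2$ is a fixed smooth probability density supported in $[1,2]$, $\kappa_1(t)\coloneqq\Delta^{-1}\kappa_2(t/\Delta-1)$ is supported in $[2\Delta,3\Delta]$, and $\mu$ is the mean of $\kappa_1$. Since \eqref{eq:smooth} reproduces affine functions, $z$ has the required initial state. The input at time $t$ uses only samples taken by time $t-\Delta$. If no signal is consistent with the record, the input is set to zero.

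\begin{lem}\label{lem:filter}
As long as some $w\in\mathcal F_\epsilon$ is consistent with the record, an extension that satisfies \eqref{eq:test1} and \eqref{eq:test2} exists. If $w$ is consistent up to the last sample used at time $t\ge0$, then $[w+z;\dot w+\dot z](t)$ is within $C\Delta$ of $\mathcal B$ and $|\ddot z(t)|\le C/\Delta$, where $C$ depends only on $V_1$, $V_2$, and $\kappa_2$.
\end{lem}
\begin{proof}
The proof is in Appendix \ref{app:filter}.
\end{proof}

The tests are least restrictive for the design box. Indeed, suppose that a causal planner keeps $[w+\zeta;\dot w+\dot\zeta]$ in $\mathcal B$ for every record and every consistent $w$. It then satisfies \eqref{eq:test1}, and integration of \eqref{eq:test1} along each continuation in \eqref{eq:barriers} yields \eqref{eq:test2}. Such a planner is never overruled. If the position is unconstrained, only \eqref{eq:test1} is needed, and by Lemma \ref{lem:gap} it is feasible whenever $V_1+V_2\ge4$. This gives the first threshold in the introduction.

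\section{Safety Analysis}\label{sec:analysis}
A learner could hope to exploit the fact that the drift is a fixed smooth function of the state. The next lemma shows that this information alone does not help when $n\ge2$.

\begin{lem}\label{lem:mimic}
Let $n\ge2$, and let $x$ solve \eqref{eq:plant} on $[0,T]$ with an integrable input and a drift $d(t)$ that satisfies $\operatorname{ess\,sup}|d_j|<L_j$ for all $j$. Then $x$ is a uniform limit of solutions that have the same input and smooth time-invariant drifts with $|f_j|\le L_j$.
\end{lem}
\begin{proof}
The proof is in Appendix \ref{app:mimic}.
\end{proof}

To state the main result in the original units, let
\[
v_j\coloneqq\min\{-a_{2_j},A_{2_j}\},\qquad
W_j\coloneqq N_j\,W\bigg(\frac{-a_{2_j}}{\sqrt{L_jN_j}},\frac{A_{2_j}}{\sqrt{L_jN_j}}\bigg).
\]

\begin{thm}\label{thm:main}
Consider the system in \eqref{eq:plant} under the bounds in \eqref{eq:bounds}.
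\begin{enumerate}
\item Suppose that $v_j^2>8L_jN_j$ and $A_{1_j}-a_{1_j}>W_j$ for all $j$. Then, for every $x^0\in\mathcal S$, the filter can be designed to be safe from a neighborhood of $x^0$, with a uniformly bounded input, whatever the learner proposes. Furthermore, there is an $\eta>0$ such that it remains safe if $g$ is replaced by an unknown $\tilde g(x,t)$, as regular as $f$, with $\|\tilde gg^{-1}-I\|\le\eta$ on $\overline{\mathcal S}$.
\item Suppose that $A_{1_j}-a_{1_j}<W_j$ for some $j$, which holds in particular if $v_j^2<8L_jN_j$. Then no controller is safe from any initial state, even one that is known exactly.
\item If the hypothesis of 2) holds and $n\ge2$, then no controller is safe from any nonempty open set, even if the drift is known to be smooth and time-invariant.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{1)} Normalize each axis using the enlarged bounds $L_j/\lambda$ and $N_j/\lambda$, where $\lambda<1$. The actual drift and noise are then bounded by $\lambda$. The function $W$ is finite and convex on $(2\sqrt2,\infty)^2$, and hence continuous there. For $\lambda$ close to one, the open safe box of the axis therefore contains a closed box $\mathcal B$ that satisfies \eqref{eq:design} and has $x^0$ in its interior. Select $\epsilon\le\lambda$ as in Section \ref{sec:filter}. Select $\Delta$ such that $\lambda+\Delta^2/8\le1$ and the closed $C\Delta$-neighborhood of $\mathcal B$ lies in the open safe box.

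Consider initial states with $|w(0)|+\dot w(0)^2/2\le\epsilon$. They form a neighborhood of $x^0$. Bringing $w$ to rest in backward time with unit acceleration extends it to $t\le0$ with $|w|\le\epsilon$. Until $x$ first reaches the boundary of $\mathcal S$, the signal $w$ thus coincides with an element of $\mathcal F_\epsilon$. Linear interpolation of $w$ has an error of at most $\Delta^2/8$, so $w$ is consistent with the record. By Lemma \ref{lem:filter}, $x$ stays in a compact subset of $\mathcal S$ and the input is bounded. The boundary is therefore never reached.

If the input matrix is $\tilde g$, then $\ddot w=f+(\tilde gg^{-1}-I)\ddot z$. Select $\eta$ such that the bounds on $\ddot z$ in Lemma \ref{lem:filter} limit the second term to $1-\lambda$ on every axis. Those bounds, at time $t$, use the consistency of $w$ only up to $t-\Delta$. The preceding argument then applies by induction over intervals whose length is the smallest sampling period. Note that $\eta$ depends only on the normalized boxes, the normalized location of $x^0$ in them, and the ratios $L_i/L_j$.

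\emph{2)} Normalize the axis $j$, drop its index, and set $V_1=-a_2$ and $V_2=A_2$. Let the drift and the noise vanish on the other axes. There are a fork and a $\lambda\in(0,1)$ such that
\begin{equation}\label{eq:contra}
\lambda\big(w_+(0)-w_-(0)\big)+\int_0^{T_+}(\lambda\gamma_+-V_1)+\int_0^{T_-}(\lambda\gamma_--V_2)>A_1-a_1.
\end{equation}
The fork is first modified so that it starts from a known state. Let $\varphi:\mathbb R\to[0,1]$ be smooth, zero for $t\le-T_0$, and one for $t\ge0$. Let $b$ solve $\ddot b=\varphi\ddot w_+$ and vanish for $t\le-T_0$. For any signal or record $\xi$, define
\[
\hat\xi\coloneqq\lambda\big(b+\varphi\,(\xi-w_+)\big).
\]
If $w$ is consistent with the common record up to time zero, then $|w-w_+|\le2$ and $|\dot w-\dot w_+|\le4$ for $t\le0$. Consequently, $|\ddot{\hat w}|\le\lambda(1+8|\dot\varphi|+2|\ddot\varphi|)$, which is bounded by a constant less than one if $T_0$ is large and $\varphi$ varies slowly. Moreover, $|\hat m_\pm-\hat w|\le\lambda|m_\pm-w|$, and for $t\ge0$ the modification multiplies all differences of signals by $\lambda$.

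Start any controller at time $-T_0$ from any state $x^0$, and let $z_\pm$ be its responses to $\hat m_\pm$. By causality and uniqueness, $z_+=z_-$ up to time zero. If $w$ is consistent with $m_\pm$ up to $t\ge0$, then $\hat w+z_\pm$ is the position of a run up to $t$, with drift $\ddot{\hat w}$ and noise $\hat m_\pm-\hat w$.

Suppose that none of these runs leaves $\overline{\mathcal S}$, and let $q_\pm\coloneqq\hat w_\pm+z_\pm$. On the branch $+$, the infimum of the velocities of the runs at time $t\in[0,T_+]$ is $\dot q_+-\lambda\gamma_+$. Hence $\dot q_+\ge\lambda\gamma_+-V_1$. Similarly, $\dot q_-\le V_2-\lambda\gamma_-$ on $[0,T_-]$. Integration and \eqref{eq:contra} yield $q_+(T_+)-q_-(T_-)>A_1-a_1$, which is a contradiction.

\emph{3)} Apply the construction in 2) with $x^0$ in the given open set. It yields a run that leaves the closed box in finite time, with a drift and a noise that stay uniformly below their bounds. Keep the signals $u$ and $y$ of this run. Lemma \ref{lem:mimic} provides an arbitrarily close solution $\tilde x$ with input $u$ and a smooth time-invariant drift. If it is close enough, then it starts in the open set, it leaves the box, and $y-\tilde x_1$ is an admissible noise. It is therefore an unsafe run of the same controller.
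\end{proof}

In mechanical systems, the input matrix depends on the position. The threshold $v_j^2=8L_jN_j$ remains sharp for such systems when the sensor is accurate and the model is poor.

\begin{cor}\label{cor:mech}
Let $g=g(x_1)$ be known, continuously differentiable, and invertible. Fix $\mathcal S$ and $x^0\in\mathcal S$, and let $N_j=\varepsilon\bar N_j$ and $L_j=\bar L_j/\varepsilon$ for fixed $\bar N_j,\bar L_j>0$. For all sufficiently small $\varepsilon>0$, a controller that is safe from $x^0$ exists if $v_j^2>8\bar L_j\bar N_j$ for all $j$, and none exists if $v_j^2<8\bar L_j\bar N_j$ for some $j$.
\end{cor}
\begin{proof}
For existence, apply Theorem \ref{thm:main} with the matrix $g(x_1^0)$ and the position limits $x^0_{1_j}\pm3N_j$. The normalized data, and hence $\eta$, do not depend on $\varepsilon$, while $g$ varies by $O(\varepsilon)$ on this box.

For the converse, suppose by symmetry that $-a_{2_j}<2\lambda\sqrt{2L_jN_j}$ for some $\lambda\in(0,1)$. Let $h\coloneqq\lambda\sqrt{2N_j/L_j}=O(\varepsilon)$, and let $e_j$ be the $j$th unit vector. Under a safe controller, the run with $f=L_je_j$ and $\nu=-\lambda N_je_j$ has bounded position, so $x_{2_j}(T)\le\varepsilon$ for some $T>h$. Let $\tilde x$ be the solution with the same input when the drift changes sign at $T-h$.

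On $\overline{\mathcal S}$, the derivative of $g^{-1}x_2$ is $u+g^{-1}f+O(1)$, and the input cancels when the two solutions are compared. At time $T-h+s$ with $0\le s\le h$, as long as $\tilde x$ has remained in $\overline{\mathcal S}$, it follows that
\[
\tilde x_2-x_2=-2L_js\,e_j+O(\varepsilon),\qquad\tilde x_1-x_1=-L_js^2e_j+O(\varepsilon^2).
\]
Since $L_js^2\le2\lambda^2N_j$, the noise $y-\tilde x_1$ is admissible for small $\varepsilon$, so $\tilde x$ is a run. Since $2L_jh=2\lambda\sqrt{2\bar L_j\bar N_j}>-a_{2_j}$, this run leaves $\mathcal S$ by time $T$.
\end{proof}

The last result shows that linear time-invariant feedback cannot replace the filter. The width it needs diverges as the speed limit decreases to $2\sqrt2$, whereas $W$ stays below $4.17$.

\begin{thm}\label{thm:linear}
Let $n=g=L=N=1$. If a proper rational linear controller keeps $|x_1|\le P$ and $|x_2|\le V$ from zero initial conditions for every admissible drift and noise, then $25V^3(V-2\sqrt2)P^2\ge3$.
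\end{thm}
\begin{proof}
The proof is in Appendix \ref{app:linear}.
\end{proof}

\section{Numerical Illustration}\label{sec:example}
Table \ref{tab:width} lists values of \eqref{eq:formula}. Consider a joint with $N=1$ mrad, $L=10$ rad/s$^2$, and a symmetric speed limit. Its velocity can be estimated to within $0.2$ rad/s. Nevertheless, a limit of $0.28$ rad/s cannot be enforced on any bounded range of motion. A limit of $0.3$ rad/s can be enforced on a range of $3.37$ mrad, but not on a range of $3.36$ mrad.

Whenever the position intervals are wider than $4.17N_j$, the criterion reduces to a comparison of $v_j^2$ with $8L_jN_j$. For the box $(-1,1)\times(-2,2)$ used for each joint in \cite{Mahmud}, a constant input matrix, and $N\le0.47$, safety is possible if $LN<\frac12$ and impossible if $LN>\frac12$.

\begin{table}[h]
\centering
\caption{Critical width in units of $N$, for speed limits in units of $\sqrt{LN}$.}
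\label{tab:width}
\begin{tabular}{lccccccc}
\hline
$V$&$<2\sqrt2$&$2.9$&$3$&$3.2$&$2\sqrt3$&$3.75$&$\ge4$\\
\hline
$W(V,V)$&$\infty$&$3.576$&$3.365$&$2.997$&$2.581$&$2.205$&$2$\\
$W(V,4)$&$\infty$&$2.847$&$2.741$&$2.557$&$2.349$&$2.153$&$2$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
For fully actuated second-order systems with a known constant input matrix and bounded drift and noise, output-feedback safety in a box is decided by one number per axis, the critical width. Apart from cases of equality, either every state in the box can serve as a starting point or none can. When safety is possible, two barrier functionals enforce it around an arbitrary learner.

Several questions remain open. When the smaller normalized speed limit lies in $[2\sqrt2,2.9)$, Theorem \ref{thm:main} still applies, but only bounds on $W$ have been obtained, such as $3.75<W(2\sqrt2,2\sqrt2)<4.17$. The impossibility result does not cover time-invariant drifts with $n=1$, or drifts with a known Lipschitz constant or parameterization, where learning may lower the thresholds. The input bound of the filter grows as the box approaches the critical size, so input constraints require further analysis. No claim is made about the cost attained by the learner or about efficient evaluation of the barriers.

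\begin{thebibliography}{99}
\bibitem{Yang} Y. Yang \emph{et al.}, ``Safety-aware reinforcement learning framework with an actor-critic-barrier structure,'' in \emph{Proc. Am. Control Conf.}, 2019.
\bibitem{Cohen} M. H. Cohen and C. Belta, ``Approximate optimal control for safety-critical systems with control barrier functions,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2020.
\bibitem{Fisac} J. F. Fisac \emph{et al.}, ``A general safety framework for learning-based control in uncertain robotic systems,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{Mahmud} S. M. N. Mahmud, M. Abudia, S. A. Nivison, Z. I. Bell, and R. Kamalapurkar, ``Safety aware model-based reinforcement learning for optimal control of a class of output-feedback nonlinear systems,'' arXiv:2110.00271, 2021.
\bibitem{Agrawal} D. R. Agrawal and D. Panagou, ``Safe and robust observer-controller synthesis using control barrier functions,'' arXiv:2211.14364, 2022.
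\bibitem{Wijk} D. E. J. van Wijk, T. G. Molnar, S. Coogan, M. Majji, A. D. Ames, and J. W. Burdick, ``Output feedback backup control barrier functions: Safety guarantees under input bounds and state estimation error,'' arXiv:2604.19893, 2026.
\bibitem{Brunke} L. Brunke, S. Zhou, and A. P. Schoellig, ``Robust predictive output-feedback safety filter for uncertain nonlinear control systems,'' arXiv:2212.08900, 2022.
\bibitem{Ogri} T. E. Ogri, M. Qureshi, Z. I. Bell, W. A. Makumi, and R. Kamalapurkar, ``Safe output-feedback adaptive optimal control of affine nonlinear systems,'' arXiv:2510.20081, 2025.
\bibitem{Bertsekas} D. P. Bertsekas and I. B. Rhodes, ``Sufficiently informative functions and the minimax feedback control of uncertain dynamic systems,'' \emph{IEEE Trans. Autom. Control}, vol. 18, 1973.
\bibitem{Shamma} J. S. Shamma and K.-Y. Tu, ``Set-valued observers and optimal disturbance rejection,'' \emph{IEEE Trans. Autom. Control}, vol. 44, 1999.
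\bibitem{Artstein} Z. Artstein and S. V. Rakovi\'c, ``Set invariance under output feedback: A set-dynamics approach,'' \emph{Int. J. Syst. Sci.}, vol. 42, 2011.
\bibitem{Stoorvogel} A. A. Stoorvogel, ``Nonlinear $L_1$ optimal controllers for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 40, 1995.
\bibitem{Levant} A. Levant, ``Higher-order sliding modes, differentiation and output-feedback control,'' \emph{Int. J. Control}, vol. 76, 2003.
\bibitem{Landau} E. Landau, ``Einige Ungleichungen f\"ur zweimal differentiierbare Funktionen,'' \emph{Proc. London Math. Soc.}, ser. 2, vol. 13, 1914.
\bibitem{Seeber} R. Seeber and H. Haimovich, ``Optimal robust exact differentiation via linear adaptive techniques,'' \emph{Automatica}, vol. 148, 2023, arXiv:2111.12638.
\bibitem{Vidyasagar} M. Vidyasagar, ``Further results on the optimal rejection of persistent bounded disturbances,'' \emph{IEEE Trans. Autom. Control}, vol. 36, 1991.
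\bibitem{Haimovich} H. Haimovich, R. Seeber, R. Aldana-L\'opez, and D. G\'omez-Guti\'errez, ``Differentiator for noisy sampled signals with best worst-case accuracy,'' \emph{IEEE Control Syst. Lett.}, vol. 6, 2022.
\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:gap}}\label{app:gap}
By symmetry, it suffices to consider the first pair. Consistency gives $0\le\rho\le2$. Let $\tilde w$ be consistent up to $t$ and let $e\coloneqq w-\tilde w$. Then $|\ddot e|\le2$, and $-\rho\le e\le2-\rho$ on $(-\infty,t]$. Taylor's formula yields
\[
\dot e(t)\le h+\frac{e(t)-e(t-h)}h\le h+\frac{2+\rho(t-h)-\rho(t)}h .
\]
The supremum over $\tilde w$ gives \eqref{eq:gap}. The choice $h=2$ gives $\gamma\le4$ for every consistent $w$, and hence $\overline v-\underline v\le4$. Integration of \eqref{eq:gap} with $h=\sqrt2$ gives \eqref{eq:avg}.\qed

\section{Proof of Lemma \ref{lem:barrier}}\label{app:barrier}
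Passing from $\mathcal F$ to $\mathcal F_\epsilon$ can only decrease $\gamma$, so Lemma \ref{lem:gap} still applies. In particular, $\beta-\alpha\ge V_1+V_2-4>0$. The two expressions in \eqref{eq:barriers} equal
\[
w(t)+\int_t^T(\dot w-\underline v-V_1)\qquad\text{and}\qquad w(t)-\int_t^T(\overline v-\dot w-V_2).
\]
The choice $T=t$ gives $R^-\le w\le R^+$. The difference between a candidate for $R^+$ and a candidate for $R^-$ is at most the spread of a time-shifted fork, which proves \eqref{eq:order}. Every continuation allowed at time $t$ is also allowed at time $s$, which proves \eqref{eq:dp}.

For $w\in\mathcal F_\epsilon$ and $t\le0$, Taylor's formula gives $|\dot w(t)|\le\min_{h>0}(2\epsilon/h+h/2)=2\sqrt\epsilon$. Thus $\gamma(t)\le2t+4\sqrt\epsilon$ for $t\ge0$. The integral of $\gamma-2\sqrt2$ over $[0,T]$ is therefore at most $4\sqrt{2\epsilon}$ for $T\le\sqrt2$, and at most $4\sqrt{2\epsilon}-2$ for $T=\sqrt2$. By \eqref{eq:avg}, later times add at most $2$. Hence $|R^\pm(0)|\le\epsilon+4\sqrt{2\epsilon}\le7\sqrt\epsilon$.\qed

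\section{Proof of Theorem \ref{thm:width}}\label{app:width}
Throughout the proof, $r\coloneqq t+2$ and $[a]_+\coloneqq\max\{a,0\}$.

\subsection{Finiteness}
Let $w_\pm=t^2/2$, $m_\pm=w_\pm-1$, and $T_-=0$. For each $s$, the signal $t^2/2-[t-s+\sqrt2]_+^2$ is consistent up to $s$, so $\gamma_+\ge2\sqrt2$ at all times. Letting $T_+\to\infty$ proves 1).

For an arbitrary fork, let $\delta\coloneqq\rho_+(0)+\rho_-(0)$. For $t\le0$, $\rho_++\rho_-=2+w_--w_+$. Therefore $w_+(0)-w_-(0)=2-\delta$, and $\rho_++\rho_-+r^2$ is convex. This function is at most $4$ at $r=0$ and equals $4+\delta$ at $r=2$, so
\begin{equation}\label{eq:past}
\rho_+(t)+\rho_-(t)\le4-r^2+\tfrac12\delta r,\qquad0\le r\le2.
\end{equation}
If $V_1\ge2\sqrt2$, then \eqref{eq:avg} and \eqref{eq:past} bound the spread by $6-\frac1{\sqrt2}\int_{2-\sqrt2}^2r^2dr=\frac43+2\sqrt2$. If $V_1\ge4$, the spread is at most $2$ because $\gamma_\pm\le4$. The fork with $w_\pm=\pm1$, $m_\pm=0$, and $T_\pm=0$ has spread $2$. The remaining claim in 2), that $W>2$ for $V_1<4$, is proved in Appendix \ref{app:lower}.

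\subsection{Properties of the curves}
Let $\sigma\coloneqq c_++c_-$. The functions in \eqref{eq:curves} satisfy $c_+(0)=p$, $c_-(0)=0$, $c_\pm'(0)=2$, and
\begin{equation}\label{eq:ode}
c_\pm''=-c_\mp,\qquad(c_+')^2+(c_-')^2+2c_+c_-=8,\qquad c_+-c_-=p\cosh\theta.
\end{equation}
Moreover, $c_+\ge p+2\sin\theta$, $c_+'\ge2\cos\theta\ge\sqrt3$, $\partial_pc_+>0$, and $\partial_pc_+'\ge0$. Hence $\partial_pK_+>0$ while $c_+\le1$, and $K_+\ge2$ when $c_+=1$. At $p=0$, $K_+=8\sin\theta(1-\sin\theta)\le2$. It follows that $\bar p$ exists and is smooth, and that $c_+\le1$ on
\[
\mathcal D\coloneqq\{(p,\theta):0\le\theta\le\pi/6,\ 0\le p\le\bar p(\theta)\}.
\]
Since $K_+'=2c_+'(2-\sigma)\ge0$ on $\mathcal D$, the function $\bar p$ is nonincreasing, from $\bar p(0)=2-\sqrt2$ to $\bar p(\pi/6)=0$. Integration of \eqref{eq:ode} now gives $c_-'\ge2-\pi/6$, and consequently, on $\mathcal D$,
\begin{equation}\label{eq:ranges}
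0\le c_-\le c_+\le1,\qquad\sqrt2<c_-'\le c_+'\le2,\qquad h_\pm\coloneqq t_\pm'=c_\pm'-c_\mp\in(0,2].
\end{equation}
Note that $t_+(0)=p$, $t_-(0)=0$, $t_\pm\le1$, and
\begin{equation}\label{eq:tfacts}
t_\pm-h_\pm=\sigma-2,\qquad\partial_pt_\pm=\tfrac12(\cos\theta-\sin\theta\pm e^\theta),\qquad K_\pm=t_\pm(2c_\pm'-t_\pm).
\end{equation}
Also, $0\le K_-\le K_+\le2$, and $K_-=2$ only at $(0,\pi/6)$. By \eqref{eq:tfacts} and $\sqrt3\le c_+'\le2$,
\begin{equation}\label{eq:corner}
K_\pm=2\quad\Longrightarrow\quad2c_\pm'=t_\pm+2/t_\pm,\qquad2-\sqrt2\le t_\pm\le\sqrt3-1.
\end{equation}
Finally, $J=2+4p$ at $\theta=0$, and
\begin{equation}\label{eq:dJ}
dJ=2c_+'\,dt_++2c_-'\,dt_- .
\end{equation}
The $\theta$-component of \eqref{eq:dJ} follows from \eqref{eq:ode}. The difference between the $p$-components of the two sides vanishes at $\theta=0$, and its $\theta$-derivative is $\partial_p[(c_+')^2+(c_-')^2+2c_+c_-]=0$.

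Call $(p,\theta,S_+,S_-)$ a \emph{profile} if $(p,\theta)\in\mathcal D$ and, for each sign, either $S_\pm=t_\pm$, or $K_\pm=2$ and $t_\pm\le S_\pm\le\sqrt2$. The value of a profile is
\begin{equation}\label{eq:value}
\Pi\coloneqq J+\sum_\pm\int_{t_\pm}^{S_\pm}\Big(t+\frac2t\Big)dt-V_1S_+-V_2S_- .
\end{equation}

\subsection{Every profile is realized by a fork}\label{app:lower}
Fix a profile and let $w_\pm\coloneqq\pm([r]_+^2/2-1)$. To each $s\in[0,S_\pm]$, assign a pair $(c,k)$ with $c+k=s+2$ as follows:
\[
(c,k)\coloneqq\begin{cases}
(s,2),&s<p\text{ on the branch }+,\\
(c_\pm(\vartheta),c_\pm'(\vartheta)),&s=t_\pm(\vartheta),\ 0\le\vartheta\le\theta,\\
(2+\frac s2-\frac1s,\ \frac s2+\frac1s),&s>t_\pm(\theta).
\end{cases}
\]
Let $Q(r)\coloneqq4-k^2+[r-c]_+^2$. In all three cases, $0\le c\le2$, $Q(0)\in[0,2]$, and $Q(2)\in[2,4]$. The signal $\pm([r]_+^2/2+1-Q)$ belongs to $\mathcal F$. For $r\le2$, the signal $w_\pm$ has the same form, with $(c,k)=(2,\sqrt2)$.

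Any two of these signals differ by at most $2$ for $r\le2$. Since they are constant for $r\le0$, it suffices to verify this on $[0,2]$. For two signals on the same branch, $Q-\tilde Q$ is monotone and lies in $[-2,2]$ at both endpoints. For opposite branches, the claim is
\begin{equation}\label{eq:pairwise}
r^2\le Q+\tilde Q\le r^2+4.
\end{equation}
The function $Q-r^2/2$ is at most $2$ on $[0,c]$ and at $r=2$, and it is convex on $[c,2]$. This proves the upper bound in \eqref{eq:pairwise}.

For the lower bound, note that $Q+\tilde Q-r^2$ is smallest at $r=\min\{2,c+\tilde c\}$. It is nonnegative at $r=2$, which settles all pairs that involve $w_\pm$. At $r=c+\tilde c$, it equals $8-k^2-\tilde k^2-2c\tilde c$. For two pairs of the second type, with parameters $\vartheta$ on the branch $+$ and $\tilde\vartheta$ on the branch $-$, this expression vanishes at $\vartheta=\tilde\vartheta$ by \eqref{eq:ode}. Its $\vartheta$-derivative is $2c_+'(\vartheta)(c_-(\vartheta)-c_-(\tilde\vartheta))$, so it is nonnegative. A function $Q$ of the first type dominates the one for $\vartheta=0$. A function of the third type dominates the one for $\vartheta=\theta$ on $[0,2]$, since their difference is nonincreasing and vanishes at $r=2$. This proves \eqref{eq:pairwise}.

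For $t\le0$, let $m_\pm$ be the midpoint of the supremum and the infimum of all these signals. This function is Lipschitz, is within one of every signal, and vanishes at $t=0$. For $t\ge0$, let $m_\pm\coloneqq w_\pm\mp1$. The signal assigned to $s$ is consistent with its record up to $s$, because $2\le Q\le4$ for $2\le r\le s+2$. Hence $\gamma_\pm(s)\ge2k$. By \eqref{eq:dJ}, the fork with horizons $S_\pm$ has a spread of at least $\Pi$. In particular, the profile with $\theta=S_-=0$ and $p=S_+=2-\sqrt2$ shows that $W\ge2+(4-V_1)(2-\sqrt2)$, which completes the proof of 2).

\subsection{Every fork is dominated by a profile}
Let $V_1\ge2.9$ and fix a fork. Since $V_1\le V_2$, it can be assumed, after negating all signals and exchanging the branches if necessary, that $T_+\ge T_-$. Let $S_\pm\coloneqq\min\{T_\pm,\sqrt2\}$.

There is a profile with these horizons. If $S_-\ge\sqrt3-1$, take $(p,\theta)=(0,\pi/6)$. Otherwise, start at the point with $p=0$ and $t_+=t_-=S_-$, and increase $p$ along the level curve $t_-=S_-$. By \eqref{eq:ranges} and \eqref{eq:tfacts}, $\theta$ does not decrease and $t_+$ increases. Stop as soon as $t_+=S_+$ or $p=\bar p(\theta)$.

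On each branch, apply \eqref{eq:gap} with the following lag $h(t)$. Use $h=2$ for $t<p$ on the branch $+$, use $h=h_\pm(\vartheta)$ at $t=t_\pm(\vartheta)$, and use $h=t$ for $t_\pm(\theta)<t\le S_\pm$. In the middle range, $dt=h_\pm d\vartheta$, and by \eqref{eq:tfacts} both branches refer to the same past time $\sigma(\vartheta)-2$. The bound in \eqref{eq:past} thus applies to their sum. Using \eqref{eq:dJ} and the identity
\[
h_+^2+h_-^2+8-\sigma^2=2c_+'h_++2c_-'h_-,
\]
which follows from \eqref{eq:ode}, the spread truncated at $S_\pm$ is at most
\begin{equation}\label{eq:dual}
\Pi+\sum_\pm(\Lambda_\pm-1)\rho_\pm(0)-\sum_\pm\int_0^{S_\pm}\frac{\rho_\pm(t)}{h(t)}\,dt,\qquad
\Lambda_\pm\coloneqq\frac12\int_0^\theta\sigma\,d\vartheta+\int_{t_\pm}^{S_\pm}\frac{dt}t .
\end{equation}

If $S_\pm=t_\pm$, then $\Lambda_\pm\le\pi/6<1$. Otherwise, $K_+=2$, and if the sign is $-$, then also $t_-=t_+$. Since $\int_0^\theta\sigma=4-c_+'-c_-'$, \eqref{eq:ode} and \eqref{eq:corner} give
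\[
\Lambda_\pm\le\Big(2-\frac{t_+}2-\frac1{t_+}+\ln\frac{\sqrt2}{t_+}\Big)+\frac p2\sinh\theta.
\]
The term in parentheses is largest at $t_+=\sqrt3-1$, where it is less than $0.927$. From $p+2\sin\theta\le1$, it follows that $p\sin\theta\le\frac18$. Since $\sinh\theta\le1.1\sin\theta$ on $[0,\pi/6]$, the last term is less than $0.069$. Thus $\Lambda_\pm<1$ in all cases.

It remains to bound the contribution of $[\sqrt2,T]$ on a branch with horizon $T>\sqrt2$. Let $a_*\approx0.7612$ be the root of $a/2+\ln(\sqrt2/a)=1$ in $(0,1)$. Let $\bar h(a)\coloneqq2$ on $[0,a_*]$ and $\bar h(a)\coloneqq a$ on $(a_*,\sqrt2]$. By \eqref{eq:ranges} and \eqref{eq:corner}, $h\le\bar h$ on this branch. Define a continuous function $\tau$ by $\tau(-1)=0$ and
\[
\tau'(\vartheta)=\bar h(\tau(\vartheta))\quad(-1<\vartheta<0),\qquad
\tau'(\vartheta)=H(\vartheta)\coloneqq\tau(\vartheta)-\tau(\vartheta-1)\quad(\vartheta>0).
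\]
The choice of $a_*$ gives $\tau(0)=H(0)=\sqrt2$. For $0\le\vartheta\le1$, regard $H$ as a function of $a=\tau(\vartheta-1)$. Then $dH/da=H/\bar h-1$, so
\[
H=2-(2-\sqrt2)e^{a/2}\ \text{ on }[0,a_*],\qquad H=a\Big(\frac{H_*}{a_*}-\ln\frac a{a_*}\Big)\ \text{ on }[a_*,\sqrt2],
\]
where $H_*\approx1.1429$ is the value at $a_*$. The first piece is decreasing. The second is concave, with a maximum of about $1.257$ and a final value of about $1.247$. Hence $H\in[1.14,\sqrt2]$ for $0\le\vartheta\le1$. For $\vartheta>1$, $H(\vartheta)=\int_{\vartheta-1}^\vartheta H$, and Gr\"onwall's inequality, applied to the distance from $H$ to $[1.14,\sqrt2]$, shows that $H$ stays in this interval. In particular, $\tau\to\infty$ and $H+2/H<2.9$.

Apply \eqref{eq:gap} at $t=\tau(\vartheta)$ with the lag $H(\vartheta)$, and let $\tau(\Theta)=T$. Then
\[
\int_{\sqrt2}^T(\gamma-2.9)\,dt\le\int_0^\Theta\big(\rho(\tau(\vartheta-1))-\rho(\tau(\vartheta))\big)d\vartheta\le\int_{-1}^0\rho(\tau(\vartheta))\,d\vartheta=\int_0^{\sqrt2}\frac{\rho}{\bar h}\,dt .
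\]
The right-hand side is absorbed by the last sum in \eqref{eq:dual}. The spread of the fork is therefore at most $\Pi$.

\subsection{Maximization over profiles}
The two preceding steps show that $W\ge\max\Pi$, with equality if $V_1\ge2.9$. Let $2\sqrt2\le V_1\le4$.

Consider a profile with $K_+<2$, so that $S_\pm=t_\pm$. Increase $p$ while keeping $t_++t_-$ fixed and $S_\pm=t_\pm$. By \eqref{eq:tfacts}, $\theta$ and $t_-$ decrease, and by \eqref{eq:dJ},
\[
d\Pi=(2c_+'-2c_-'+V_2-V_1)\,dt_+\ge0 .
\]
The path ends at $p=\bar p(\theta)$ or at $\theta=0$. In the latter case, $\Pi=2+(4-V_1)p$, which does not decrease when $p$ is raised to $\bar p(0)$. It thus suffices to consider $p=\bar p(\theta)$.

Let $\Psi_V(S)\coloneqq S^2/2+2\ln S-VS$. On $(0,\sqrt2]$, this function is concave, with maximum $\psi(V)$ at $S=T_V$. Let $X(\theta)$ be the bracket in \eqref{eq:chi} with $V=V_2$. The remaining profiles have the values
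\begin{align}
\Pi&=\Psi_{V_1}(S_+)+X(\theta),&&t_+\le S_+\le\sqrt2,\label{eq:caseA}\\
\Pi&=\Psi_{V_1}(S_+)+\Psi_{V_2}(S_-)+C_0,&&\sqrt3-1\le S_\pm\le\sqrt2,\label{eq:caseB}
\end{align}
where \eqref{eq:caseA} at $\theta=\pi/6$ coincides with \eqref{eq:caseB} at $S_-=\sqrt3-1$. Along $p=\bar p(\theta)$, the function $t_-$ increases strictly, and \eqref{eq:corner} and \eqref{eq:dJ} give $dX=(2c_-'-V_2)\,dt_-$. On this curve, $2-\sqrt2\le c_+\le1$, so \eqref{eq:ode} yields
\[
(c_-')^2=6-2c_+c_--(2-c_+)^2\ge2+4c_+-3c_+^2\ge3 .
\]

If $V_2\le2\sqrt3$, then $X$ is nondecreasing, and the maximum of $\Pi$ is attained in \eqref{eq:caseB} at $S_+=T_{V_1}$ and $S_-=T_{V_2}$.

If $V_2>2\sqrt3$, then the best choice in \eqref{eq:caseB} is $S_-=\sqrt3-1$, so only \eqref{eq:caseA} matters. At a maximizer of $X$, either $\theta=0$ or $2c_-'\ge V_2$. In both cases, $t_++2/t_+=2c_+'\ge V_1$, so $t_+\le T_{V_1}$ and the choice $S_+=T_{V_1}$ is allowed.

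Hence $\max\Pi=\psi(V_1)+\chi(V_2)$, which proves 3).\qed

\section{Proof of Lemma \ref{lem:filter}}\label{app:filter}
By Lemma \ref{lem:barrier}, the inequalities in \eqref{eq:test2} hold at time zero. Suppose that they hold at $s_k$. Convex combinations of $\alpha$ and $\beta$ satisfy \eqref{eq:test1} and reach every point of
\[
\Big[\zeta(s_k)+\int_{s_k}^{s_{k+1}}\alpha,\ \ \zeta(s_k)+\int_{s_k}^{s_{k+1}}\beta\Big].
\]
By \eqref{eq:dp}, the left endpoint is at most $\overline x-R^+(s_{k+1})$ and the right endpoint is at least $\underline x-R^-(s_{k+1})$. The target interval in \eqref{eq:test2} is nonempty by \eqref{eq:order} and \eqref{eq:design}. The two intervals therefore intersect, and an extension exists.

Let $q\coloneqq w+\zeta$. By \eqref{eq:test1}, $\dot q\in[-V_1,V_2]$ almost everywhere. The same holds for $t\le0$, where $|\dot w|\le2\sqrt\epsilon$. By \eqref{eq:order} and \eqref{eq:test2}, $q(s_k)\in[\underline x,\overline x]$. Hence $q$ is within $O(\Delta)$ of $[\underline x,\overline x]$ from time $-3\Delta$ on. From \eqref{eq:smooth},
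\[
w+z=\kappa_1*q+\mu\,\kappa_2*\dot q+\big(w-\kappa_1*w-\mu\,\kappa_2*\dot w\big).
\]
By convexity of $\mathcal B$, the first term and its derivative form a point within $O(\Delta)$ of $\mathcal B$. The second term and its derivative are $O(\Delta)$, since $\mu\le3\Delta$. So are the third term and its derivative, because $|\ddot w|\le1$ implies $w-\kappa_1*w=\mu\dot w+O(\Delta^2)$, $|\dot w-\kappa_2*\dot w|\le2$, and $|\dot w-\kappa_1*\dot w|\le3\Delta$. Finally,
\[
\ddot z=\dot\kappa_1*\dot q-\kappa_1*\ddot w+\mu\big(\ddot\kappa_2*\dot q-\dot\kappa_2*\ddot w\big)=O(1/\Delta),
\]
and the convolutions involve only times up to $t-2\Delta$.\qed

\section{Proof of Lemma \ref{lem:mimic}}\label{app:mimic}
By approximation in $L^1$, it can be assumed that $d$ is a step function, with values $d_0,\dots,d_k$ and switching times $t_1<\dots<t_k$ in $(0,T)$. Replace $x_1(t)$ by $x_1(t)+at+bt^2/2$, with $a,b\in\mathbb R^n$ small. This adds $b$ to $d$ and preserves the bounds.

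If the perturbed state takes the same value at two distinct times $s$ and $t$, then $(a,b)$ is a smooth function of the points $(s,x(s))$ and $(t,x(t))$ of the unperturbed graph. That graph is a rectifiable curve. The set of such $(a,b)$ is therefore a countable union of Lipschitz images of planar sets, and it has measure zero in $\mathbb R^{2n}$ because $n\ge2$. It can thus be assumed that $t\mapsto x(t)$ is injective and, after excluding another null set, that $x_2(t_i)\ne0$ for all $i$.

Let $\ell_i(\xi)\coloneqq x_2(t_i)^T(\xi_1-x_1(t_i))$. Select $h>0$ such that the intervals $[t_i-3h,t_i+3h]\subset(0,T)$ are disjoint and $\ell_i(x(t))$ has a positive derivative on the $i$th one. By injectivity, for all small $\eta>0$, $\|x(t)-x(s)\|\le2\eta$ implies $|t-s|<h$. Let $S:\mathbb R\to[0,1]$ be smooth, zero below $-1$, and one above $1$. For $\|\xi-x(t)\|<\eta$, define
\[
f(\xi)\coloneqq\begin{cases}d_{i-1}+(d_i-d_{i-1})S(\ell_i(\xi)/\delta),&|t-t_i|\le2h\text{ for some }i,\\ d(t),&\text{otherwise}.\end{cases}
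\]
For small $\eta$ and $\delta$, the definition does not depend on the choice of $t$, since $\ell_i(x(t))$ is bounded away from zero, with the sign of $t-t_i$, for $2h\le|t-t_i|\le3h$. Multiplication by a cutoff that equals one within $\eta/2$ of the curve extends $f$ to a smooth function on $\mathbb R^{2n}$ with the required bounds.

Consider the solution from $x(0)$ with this drift and the same input. While it remains within $\eta/2$ of $x(t)$, it can experience a drift other than $d(t)$ only near a switching time, where $\ell_i$ increases along it at a rate bounded below. If its deviation from $x$ is $O(\delta)$ at time $t_i-2h$, then the two drifts differ only for a time $O(\delta)$ near $t_i$, and the deviation remains $O(\delta)$. By induction over $i$, the solutions converge uniformly to $x$ as $\delta\to0$.\qed

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}
Let the controller be $u=-C(s)y$, and let $\phi$ be the impulse response of $1/(s^2+C(s))$, the transfer function from the drift to $x_1$. Then $\phi(0)=0$, $\dot\phi(0)=1$, and $\|\phi\|_1\le P$, so $\phi$ and its derivatives decay exponentially. The impulse response from $\nu$ to $x_1$ is $\ddot\phi$. Let $M\coloneqq\max\phi$, $a\coloneqq\sup(-\ddot\phi)>0$, and $b\coloneqq\sup\ddot\phi\ge0$. The worst-case velocity satisfies
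\[
V\ge\|\dot\phi\|_1+|\ddot\phi(0)|+\|\dddot\phi\|_1\ge2M+2a+2b .
\]
Since $\phi(t)\ge t-at^2/2$, it follows that $M\ge1/(2a)$. Hence $b\le(V-2\sqrt2)/2$ and $M\ge1/V$.

If $\phi(t_0)=M$, then $\ddot\phi\le b$ gives $M\le2\phi(t_0+s)-\phi(t_0+2s)+bs^2$ for all $s\ge0$. Averaging over $s\in[0,R]$ yields $M\le5P/(2R)+bR^2/3$. The choice $R=5P/M$ gives $50bP^2\ge3M^3$, and the claim follows.\qed

\end{document}
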